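# The order of the Pareto eigenvalues of a random positive matrix: reconstruction and enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract** Each nonempty index set of a positive $n\times n$ matrix produces one Pareto eigenvalue. Suppose that the values are discarded and only the resulting ranking of the index sets is kept. We prove that a matrix with independent entries, uniform on $[0,1]$, can be recovered from this ranking with probability tending to one, up to scaling, shift, diagonal similarity, transposition and an error $n^{O(1)}4^{-n}$. The error is optimal up to the polynomial factor. We deduce that positive matrices produce $4^{n^3+O(n^2\log n)}$ strict rankings. Every ranking compatible with inclusion occurs when $n\le 4$, but not when $n\ge 9$.

**Keywords** Pareto eigenvalues · Perron map · Inverse problems · Random matrices

## 1 Introduction

This paper studies an inverse problem for Pareto eigenvalues. We write $\mathbb P_n$ for the set of $n\times n$ matrices with positive entries, $\mathbf 1$ for the vector of ones, $D_v$ for the diagonal matrix with diagonal $v$, and $\circ$ for the entrywise product. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, or the cardinality of a set, and $\|\cdot\|$ is the operator norm.

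A real number $\lambda$ is a Pareto eigenvalue of $A$ if $0\le x\perp Ax-\lambda x\ge0$ for some $x\ne0$. When $A\in\mathbb P_n$, the Pareto eigenvalues are the spectral radii
$$\rho_J(A)=\rho(A^J),\qquad \emptyset\ne J\subset\{1,\dots,n\},$$
of the principal submatrices (cf. [14]). Pinto da Costa and Seeger [13] gathered these numbers into the *Perron map*. They showed that the set $\Omega_n$ on which all $2^n-1$ of them are distinct is open and has full measure in $\mathbb P_n$. Their *upward* Perron map sorts the values and forgets the sorting permutation. We keep the permutation and forget the values.

**Definition 1** The *Perron order* of $A\in\Omega_n$ is the linear order on the nonempty index sets in which $J$ precedes $I$ when $\rho_J(A)<\rho_I(A)$.

**Problem 1** How much of a matrix is determined by its Perron order, and how many Perron orders are there?

The order cannot distinguish between members of the class
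$$[A]=\{aDA'D^{-1}+bI_n:\ A'\in\{A,A^T\},\ a>0,\ b\in\mathbb R,\ D\text{ positive diagonal}\}.$$
For special matrices much more is lost.

*Example 1* Let $A_{ij}=t^{(i+j)/2}$, as in [13, Proposition 3]. Then $\rho_J(A)=\sum_{i\in J}t^i$, so every $t\ge2$ gives the same order. For $n\ge3$, different values of $t$ give different classes.

Typical matrices behave very differently. Throughout, $X=\mathbf 1\mathbf 1^T+W$ is uniformly distributed on $[0,2]^{n\times n}$. This is the random model of [13, Proposition 6] multiplied by 2, which does not affect the order. We write "w.h.p." for "with probability tending to one as $n\to\infty$".

**Definition 2** A matrix $B$ with entries in $(0,2]$ is *flat* if the operator norm of $B-\mathbf 1\mathbf 1^T$ and the moduli of its row and column sums are at most $\sqrt n\log n$.

**Theorem 1** *Let $X$ be uniform on $[0,2]^{n\times n}$, and measure distances in the Frobenius norm.*

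(a) *There is an absolute constant $C$ such that w.h.p. $X$ is flat and*
$$\operatorname{dist}(X,[B])\le n^C4^{-n}$$
*for every flat $B\in\Omega_n$ with the same Perron order as $X$.*

(b) *If the matrix $B$ is any function of the Perron order of $X$, then w.h.p. $\operatorname{dist}(X,[B])\ge n^{-4}4^{-n}$.*

Thus one recovers $X$ by choosing any flat matrix with the observed order. Up to the unavoidable symmetries, this gives every entry to $2n-O(\log n)$ binary places.

**Theorem 2** *The number $N_n$ of Perron orders is $4^{n^3+O(n^2\log n)}$. So is the number of connected components of $\Omega_n$.*

To our knowledge, Problem 1 has not been considered before. The closest uniqueness result uses numerical data. The values $\rho_J(A)$ determine the principal minors recursively, and Loewy's theorem [9] then determines almost every $A$ up to diagonal similarity and transposition. Gajardo and Seeger [7] construct matrices from prescribed Pareto eigenvalues. Adly [1, 2] studies the number of Pareto eigenvalues, and the supports producing them, in orders three and four.

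On the counting side, matrices of rank one give the coherent Boolean term orders of [10], of which there are $2^{O(n^2)}$. Foniok et al. [5] obtain $2^{\Theta(n^3)}$ cube orientations from P-matrix complementarity problems, and Boege et al. [3] study sign patterns of principal minors. Our upper bound follows the same standard route as that of [5]. Recovering numerical data from comparisons is also the theme of ordinal embedding [8].

The proof of Theorem 1(a) rests on *near ties*, that is, pairs of index sets whose Perron roots differ by about $4^{-n}$. Section 3 shows that a cubic polynomial in the indicator of $J$, with mean zero for each cardinality, must substantially disagree with the order on these pairs. Section 4 shows that a flat competitor $B$ produces such a polynomial, whose size controls the distance from $X$ to $[B]$.

## 2 Counting Perron orders

### 2.1 An upper bound and the small dimensions

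We use the following form of Warren's bound [11, Theorem 6.2.1]. If $m\ge\ell\ge2$, the zero sets of $m$ real polynomials of degree at most $d$ in $\ell$ variables cut $\mathbb R^\ell$ into at most $(50dm/\ell)^\ell$ connected open cells.

**Proposition 1** *For $n\ge2$, the set $\Omega_n$ has at most $(25\cdot4^n)^{n^2}$ connected components. In particular, $N_n\le(25\cdot4^n)^{n^2}$.*

*Proof* The polynomials $\det(\lambda I-A^J)$ in $(\lambda,A)$ are irreducible, distinct and monic in $\lambda$. Their pairwise resultants are therefore nonzero polynomials in $A$ of degree at most $n^2$. Together with the $n^2$ entries of $A$, they form a family of at most $4^n/2$ polynomials. Each component of $\Omega_n$ is open, so it meets a cell of this family, and then contains that cell. The Perron order is constant on each component. □

By the strict monotonicity of Perron roots, a Perron order is *monotone*: every set comes after its proper subsets.

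**Proposition 2** *Every monotone order is a Perron order if $n\le4$. This fails for every $n\ge9$.*

*Proof* A monotone order extends to a larger ground set, and a Perron order restricts to a smaller one. So it suffices to treat $n=9$ and $n=4$.

For $n=9$, listing the sets by increasing size gives at least $(126!\,84!)^2>2^{2200}$ monotone orders. Proposition 1 gives $N_9<2^{23\cdot81}=2^{1863}$.

For $n=4$, let $\ell(J)$ be the position of $J$ in the given order, and relabel so that $234$ is the last triple. Put $e_{ii}=\ell(i)$, and $e_{1j}=e_{j1}=\ell(1j)$ for $j\neq1$. For $(i,j)=(2,3),(3,4),(4,2)$ put
$$e_{ij}=3\ell(1ij)-\ell(1i)-\ell(1j),\qquad e_{ji}=2\ell(ij)-e_{ij}.$$
Take $A_{ij}=t^{e_{ij}}$. As $t\to\infty$, $\log_t\rho_J(A)$ tends to the largest mean weight of a cycle in $J$ (cf. [6]). This mean equals $\ell(J)$ for every $J$ other than $234$ and $1234$.

Since $3\ell(123)>\ell(12)+2\ell(13)$ and $3\ell(124)>\ell(12)+2\ell(14)$, the cycle $2\to3\to4\to2$ has mean larger than $\ell(134)$. By symmetry, its mean also exceeds $\ell(123)$ and $\ell(124)$. The full set is automatically last. Hence $A$ has the required order for large $t$. □

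### 2.2 Consequences of reconstruction

From now on $n$ is large, and $c,C$ denote positive constants that may change from line to line.

**Lemma 1** *Let $B$ be a fixed matrix and $0<\theta\le n^{-4}$. The probability that $\operatorname{dist}(X,[B])<\theta$ and all entries of $X$ are at least $n^{-3}$ does not exceed $2(Cn^3\theta)^{n^2-n-1}$.*

*Proof* The class $[B]$ is the union of two orbits under the maps $Y\mapsto aDYD^{-1}+bI_n$. Suppose that $X,X'$ belong to the event and lie within $\theta$ of points $Y$ and $Y'=aDYD^{-1}+bI_n$ of the same orbit. Suppose also that they agree in the first row and in the entry $(2,1)$.

The products of the entries $(1,2)$ and $(2,1)$ give $a=1+O(n^3\theta)$. The first rows then give $D_{ii}/D_{jj}=1+O(n^3\theta)$ and $b=O(n^3\theta)$. Thus $X-X'=O(n^3\theta)$ entrywise, and Fubini's theorem gives the bound. □

W.h.p. all entries of $X$ are at least $n^{-3}$. For $\theta=n^{-4}4^{-n}$, the bound of Lemma 1 multiplied by $N_n$ is at most $2^{O(n^2)}n^{-(n^2-n-1)}$, which tends to zero. This proves Theorem 1(b).

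Once Theorem 1(a) is known, choose one flat representative for every order that has one. Lemma 1 then gives
$$1-o(1)\le N_n\,(n^C4^{-n})^{n^2-n-1}.$$
With Proposition 1, this proves Theorem 2. It remains to prove Theorem 1(a).

## 3 Near ties in a random Pareto spectrum

### 3.1 Preliminaries

We identify $J$ with its indicator $x\in\{0,1\}^n$, and put $\varepsilon=2x-\mathbf 1$ and $k=|J|$. Both $J$ and $k$ are called *central* if $|k-n/2|\le\sqrt n\log n$. Let $p_k=2^{-n}\binom nk$, and let $\mathbb E_k$ be the average over the sets of size $k$. Norms $\|h\|_q$ of functions of $J$ refer to the uniform measure on the cube. A function is *balanced* if $\mathbb E_kh=0$ for all $k$.

The multilinear monomials in $\varepsilon$ are orthonormal. A polynomial $h$ of degree $d$ satisfies
$$\|h\|_4\le3^{d/2}\|h\|_2,\qquad \sum_i\|h(J\triangle\{i\})-h(J)\|_2^2\le4d\|h\|_2^2.\tag{1}$$
The first inequality is Bonami's. The noise operator $T$, which averages over independent flips of probability $1/4$, multiplies the monomials of degree $j$ by $2^{-j}$. See [12] for these facts.

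A matrix with independent, centered, uniformly bounded entries has norm at most $C\sqrt n$ outside an event of exponentially small probability [16, Theorem 4.4.5]. Together with Hoeffding's inequality, this shows that $X$ is flat w.h.p.

**Lemma 2** *Let $A=\mathbf 1\mathbf 1^T+V\in\mathbb P_n$ with $\|V\|\le n/12$, and let $k\ge n/3$. Then $|\rho_J(A)-k|\le\|V\|$. The Perron vector of $A^J$, padded with zeros and normalized by $\langle\mathbf 1,\xi\rangle=\rho_J(A)$, is*
$$\xi=\sum_{j\ge0}\rho_J(A)^{-j}(D_xV)^jx.\tag{2}$$
*Two such matrices satisfy $|\nabla\rho_J(A)-\nabla\rho_J(A')|\le C\|A-A'\|/n$.*

*Proof* The spectrum of $A^J$ lies within $\|V\|\le k/4$ of $\{0,k\}$. By continuity exactly one eigenvalue is near $k$, and it must be the Perron root. The eigenvalue equation reads $\xi=x+D_xV\xi/\rho_J(A)$, which gives (2).

The gradient of $\rho_J$ is the transpose of the rank-one spectral projector. On the circle $|\lambda-k|=k/2$ the resolvent has norm at most $4/k$. The last assertion follows from the resolvent identity and Cauchy's formula. □

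In this section $f(J)=\rho_J(X)$. Summing the coordinates in (2) gives, when $\|W\|\le C\sqrt n$,
$$f=k+f^{-1}x^TWx+f^{-2}x^TWD_xWx+O(n^{-1/2}).$$
The two forms have second moments $O(n^2)$ and $O(n^3)$. Therefore (cf. [15])
$$f(J)-k-x^TWx/k\to0\tag{3}$$
in probability, at a rate that does not depend on the central set $J$.

The goal of the section is the following result.

**Proposition 3** *Fix $d\ge12$. There are $c,C>0$ such that w.h.p. there exists a nonnegative measure $\mu$, carried by the pairs of central sets with $0<f(I)-f(J)\le n^C4^{-n}$, with these properties:*

(a) *$\left|\int Q(I)\,d\mu\right|+\left|\int Q(J)\,d\mu\right|\le C\|Q\|_2$ for every polynomial $Q$ of degree at most $d$.*

(b) *$\int(P(J)-P(I))_+\,d\mu\ge c\|P\|_2$ for every balanced polynomial $P$ of degree at most 3.*

### 3.2 Ties at a polynomial scale

Fix $\gamma>0$. Put $\delta=n^{-\gamma}$ and $\kappa(u)=\delta^{-1}(1-|u|/\delta)_+$. The Fourier transform of $\kappa$ is $\hat\kappa(t)=\big(\sin(\delta t/2)/(\delta t/2)\big)^2$. With $\chi_k=1_{\{|J|=k\}}e^{itf}$, and sums taken over central $k$, define the nonnegative functions
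$$S_0(t)=\sum_kp_k\,|\mathbb E_ke^{itf}|^2,\qquad S_1(t)=\sum_kp_k^{-1}\langle\chi_k,T\chi_k\rangle .$$

**Lemma 3** *There are numbers $m_n\in[0,2]$ such that, in probability,*
$$\int\hat\kappa(t)\Big(|S_0(t)-e^{-t^2/4}|+|S_1(t)-m_ne^{-7t^2/48}|\Big)dt\to0 .$$

*Proof* We have $S_j(t)=\int e^{it(f(I)-f(J))}d\nu_j$, where $\nu_0,\nu_1$ are deterministic, permutation-invariant measures on pairs of central sets of equal size. The mass of $\nu_0$ tends to 1. The mass $m_n$ of $\nu_1$ is at most the trace of $T$ on the symmetric functions, which is $\sum_{j\le n}2^{-j}\le2$.

By Hoeffding's inequality, $|I\cap J|/k$ concentrates at $1/2$ under $\nu_0$ and at $3/4$ under $\nu_1$. In both cases the pairs with $|I\setminus J|<n/10$ have exponentially small mass.

*Bounded frequencies.* Let $x'$ be the indicator of $I$. By (3), $f(I)-f(J)$ is asymptotically the linear form $\langle x'x'^T-xx^T,W\rangle/k$. Its variance is $\frac23(1-|I\cap J|^2/k^2)$, which tends to $1/2$ and to $7/24$ respectively.

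For two independently chosen pairs, the four cross intersections have size $n/4+o(n)$, so the two forms are asymptotically uncorrelated. The central limit theorem now gives the first two moments of $S_j(t)$. It shows that the integrand tends to zero in mean for each $t$. By dominated convergence, the same holds for its integral over any interval $[-R,R]$.

*Large frequencies.* Fix a pair with $|I\setminus J|\ge n/10$, and put $r=1/\lceil|t|/\log n\rceil$. Write $W=W^0+rY$. Here the entries of $W^0$ are uniform on the midpoints of $1/r$ equal subintervals of $[-1,1]$, and $Y$ is independent and uniform on $[-1,1]^{n\times n}$. Condition on $W^0$, with $\|W^0\|\le C\sqrt n$, and let $\Gamma$ be the gradient of $\rho_I-\rho_J$ at $\mathbf 1\mathbf 1^T+W^0$.

By Lemma 2, $\Gamma$ is within $O(n^{-1/2})$ of $(x'x'^T-xx^T)/k$. Hence at least $cn^2$ of its entries have modulus in $[1/n,3/n]$.

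The same lemma shows that $f(I)-f(J)-r\langle\Gamma,Y\rangle$ is an $O(r^2n^{-1/2})$-Lipschitz function of $Y$ on the convex set $\|Y\|\le C\sqrt n$. Extend it with the same Lipschitz constant and apply the Poincaré inequality on the cube. The extension differs from a constant by $O(r^2n^{-1/2})$ in mean. Since $|t|r\le\log n$, we obtain
$$\big|\mathbb E\,e^{it(f(I)-f(J))}\big|\le e^{-ct^2r^2}+C|t|r^2n^{-1/2}+Ce^{-cn}.$$
Consequently, for $|t|\ge1$,
$$\mathbb ES_j(t)\le Ce^{-ct^2}+\frac{C\log^2n}{|t|\sqrt n}+Ce^{-c\log^2n}.$$
Now $\int\hat\kappa=2\pi n^\gamma$ and $\int_{|t|>1}\hat\kappa/|t|=O(\log n)$. Therefore $\limsup_n\mathbb E\int_{|t|>R}\hat\kappa S_j$ tends to zero as $R\to\infty$. □

For a positive integer $M$, put $\omega_j=(1-|j|/M)_+$. For each two central sizes $k,l$, spread the mass $\omega_{k-l}\sqrt{p_kp_l}$ uniformly over the pairs with $|I|=k$ and $|J|=l$. Call the resulting measure $\nu$, and set
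$$d\tilde\mu=\kappa(f(I)-f(J))\,d\nu .$$
Both measures are symmetric in $I$ and $J$.

**Lemma 4** *There is an absolute constant $M$ such that, for fixed $\gamma$ and $d$, w.h.p. $\tilde\mu$ has property* (a) *of Proposition 3, and*
$$\int(P(I)-P(J))^2\,d\tilde\mu\ge\|P\|_2^2$$
*for every balanced $P$ of degree at most 3.*

*Proof* For a real polynomial $h$, let $\hat h(t)\in\ell^2(\mathbb Z)$ have the components $\sqrt{p_k}\,\mathbb E_k[he^{itf}]$ for central $k$, and zero otherwise. Let $\Lambda=(\omega_{k-l})$, so that $\|\Lambda\|\le M$. Then
$$\int h(I)h'(J)\,d\tilde\mu=\frac1{2\pi}\int\hat\kappa\,\langle\Lambda\hat h,\widehat{h'}\rangle\,dt,\qquad|\hat h(t)|^2\le2^{\deg h}\|h\|_2^2\,S_1(t).\tag{4}$$
The identity is Fourier inversion. The inequality holds because the part of $\chi_k$ of degree at most $j$ has squared norm at most $2^j\langle\chi_k,T\chi_k\rangle$. Taking $h'=1$ and using Lemma 3 proves (a).

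Now let $\|P\|_2=1$, so that $\|P^2\|_2\le27$ by (1). Let $h$ be $P$ or $P^2$. Couple consecutive cardinalities by adding a random index to $J$. By (1), this changes $h$ by $O(1/n)$ in mean square. By (3), w.h.p. it changes $f$ by $1+o(1)$ for all but a vanishing fraction of the choices.

Moreover $p_{k+1}/p_k=1+o(1)$ on the central range, and the end components satisfy $|\hat h_k|^2\le\sqrt{p_k}\|h\|_4^2=o(1)$. Hence $\sum_k|\hat h_{k+1}-e^{it}\hat h_k|^2=o(1)$, uniformly in $P$ and in $|t|\le R$. It follows that
$$\Lambda\hat h=\Phi_M(t)\hat h+o(1),$$
where $\Phi_M(t)=\sum_j\omega_je^{ijt}\ge0$ is the Fejér kernel. Inserting this in (4) gives
$$\int(P(I)-P(J))^2d\tilde\mu=\frac1\pi\int_{-R}^R\Phi_MG\,dt+O\Big(M\int_{|t|>R}\hat\kappa S_1\,dt\Big)+o(1),\tag{5}$$
where
$$G(t)=\operatorname{Re}\langle\widehat{P^2},\hat1\rangle-|\hat P|^2=\frac12\int\cos\big(t(f(I)-f(J))\big)(P(I)-P(J))^2d\nu_0 .$$

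The first expression gives $G\ge-27\sqrt{S_0}-8S_1$. Since $P$ is balanced, $G(0)=1-o(1)$. The second expression and the Cauchy–Schwarz inequality then give $G\ge1-o(1)-77\sqrt{1-S_0}$. By Lemma 3, up to an error that vanishes in $L^1[-R,R]$, the function $G$ is at least
$$G_*(t)=\max\Big\{1-77\sqrt{1-e^{-t^2/4}},\ -27e^{-t^2/8}-16e^{-7t^2/48}\Big\}.$$

This function is continuous and has Gaussian decay. As $M\to\infty$,
$$\frac1\pi\int\Phi_MG_*\,dt\to2\sum_{j\in\mathbb Z}G_*(2\pi j)\ge2-4\sum_{j\ge1}\big(27e^{-\pi^2j^2/2}+16e^{-7\pi^2j^2/12}\big).$$
The last sum is less than $0.246$, so the limit exceeds 1. Fix $M$ for which the integral exceeds 1. In (5), take $R$ large and then $n$ large. □

### 3.3 Ties at the exponential scale

We pass from the scale $\delta$ to the scale $\tau=4^{-n}/\delta$ by a second moment computation. Moment methods for exponentially close values are familiar from random number partitioning [4].

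*Proof of Proposition 3* Call a pair of central sets *regular* if $|I\cap J|<n/3<|I\triangle J|$. The other pairs have exponentially small $\nu$-mass.

We claim that if $(I,J)$ and $(I',J')$ are regular and $\{I,J\}\ne\{I',J'\}$, then some position $(i,j)$ lies in exactly one of $I^2,J^2,I'^2,J'^2$.

- Suppose that the pairs share a set, say $I=I'$. We may assume $J\not\subset J'$. Take $i\in J\setminus I$ and $j\in J\setminus J'$.
- Suppose that the four sets are distinct. Take $i\in(I\triangle J)\setminus(I'\cap J')$. It belongs to one or two of the sets. In the first case take $j=i$. In the second, take $j$ in the symmetric difference of those two sets.

Let $\mathcal Q$ be the convex set defined by $n^{-3}\le X_{ij}\le2$ and $\|W\|\le n/12$. Put $\zeta=\min\{1,n^3\operatorname{dist}(X,\mathcal Q^c)\}$, so that $\zeta=1$ w.h.p.

When all entries lie in $[n^{-3},2]$, the ratio of two coordinates of a Perron vector is at least $n^{-3}/2$. In terms of the left and right Perron vectors $\eta,\xi$, this gives
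$$\partial\rho_J/\partial X_{ij}=\eta_i\xi_j/\langle\eta,\xi\rangle\ge n^{-7}/4\qquad(i,j\in J).\tag{6}$$
On $\mathcal Q$ these derivatives are also Lipschitz, by Lemma 2.

Let $\varphi=\tau^{-1}1_{(0,\tau]}-\kappa$. It is supported in $[-\delta,\delta]$ and satisfies $\int\varphi=0$, $\int|\varphi|\le2$ and $|\varphi|\le1/\tau$. Write $\varphi_{IJ}=\varphi(f(I)-f(J))$. Integrating first in $X_{ii}$, with $i\in I\setminus J$, and using (6), we see that the integral of $|\varphi_{IJ}|$ over the matrices with entries in $[n^{-3},2]$, against the law of $X$, is at most $n^C$.

Take two pairs as in the claim. Suppose that the position it provides belongs to $I^2$, and integrate first in that entry. The factor $\varphi_{I'J'}$ does not vary. The substitution $u=f(I)-f(J)$ turns the integral of $\zeta^2\varphi_{IJ}$ into $\int\varphi(u)H(u)\,du$. Here $H$ is $n^C$-Lipschitz on $\mathbb R$, because $\zeta$ vanishes on the boundary of $\mathcal Q$. Since $\int\varphi=0$, this integral is at most $n^C\delta$ in modulus. Integrating in the other entries gives
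$$|\mathbb E[\zeta^2\varphi_{IJ}\varphi_{I'J'}]|\le n^C\delta .$$

When $\{I,J\}=\{I',J'\}$ the expectation is at most $n^C/\tau$ in modulus. The total mass of $\nu$ is at most $M$, and the sum of the squares of its atoms is $O(n4^{-n})$. Therefore every monomial $\chi$ in the $2n$ signs of $(I,J)$ satisfies
$$\mathbb E\Big|\zeta\int_{\rm regular}\chi\,\varphi_{IJ}\,d\nu\Big|^2\le n^{C}(\delta+4^{-n}/\tau)=2n^{C-\gamma},$$
with $C$ independent of $\gamma$.

Define $d\mu=\tau^{-1}1_{(0,\tau]}(f(I)-f(J))\,d\nu$ on the regular pairs. Choose $\gamma$ large in terms of $d$, sum the last estimate over the monomials of degree at most $d$, and apply Markov's inequality. Then w.h.p.
$$\Big|\int Q\,d\mu-\int Q\,d\tilde\mu\Big|\le\|Q\|_2/n\tag{7}$$
for all polynomials $Q(I,J)$ of degree at most $d$. Property (a) follows from Lemma 4.

For (b), let $\|P\|_2=1$ and $Y=P(J)-P(I)$. By symmetry $\int Yd\tilde\mu=0$. From (7), Lemma 4, (a) and (1) we get
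$$\int Yd\mu=o(1),\qquad\int Y^2d\mu\ge\tfrac12,\qquad\int Y^4d\mu\le C.$$
Hölder's inequality gives $\int|Y|d\mu\ge c$, and (b) follows from $2Y_+=|Y|+Y$. □

## 4 Comparing two flat matrices

We write $\tilde O$ for a bound that holds up to a fixed power of $\log n$. Let $K=(W-W^T)/2$, whose off-diagonal entries have variance $1/6$. By Hoeffding's inequality and the norm bound of Sect. 3.1, w.h.p.
$$\max_{i,j}\big|(KK^T-\tfrac n6I_n)_{ij}\big|=\tilde O(\sqrt n),\qquad\|K\circ K-\tfrac16\mathbf 1\mathbf 1^T\|=\tilde O(\sqrt n).\tag{8}$$

Fix a flat $X$ satisfying (8), and let $B$ be any flat matrix. Everything in this section is deterministic and uniform in $B$. Put $K_B=(B-B^T)/2$. Transposing $B$ if necessary, we assume that $\langle K,K_B\rangle\ge0$.

### 4.1 Normalization

By (2), the Perron vector $\xi$ of a flat matrix $A$ has coordinates $1+\tilde O(n^{-1/2})$. The matrix $\bar A=n\rho(A)^{-1}D_\xi^{-1}AD_\xi$ therefore differs from $A$ by $\tilde O(n^{-1/2})$ in each entry, and its row sums equal $n$. Write
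$$\bar X=\mathbf 1\mathbf 1^T+V,\qquad\overline{B^T}=\mathbf 1\mathbf 1^T+V',\qquad B'=\mathbf 1\mathbf 1^T+V'^T\in[B].$$
The matrices $V,V'$ have bounded entries and zero row sums. Their operator norms and column sums are $\tilde O(\sqrt n)$.

**Lemma 5** *There are vectors $u,v$ with entries $\tilde O(n^{-1/2})$ and $v\perp\mathbf 1$, and a vector $h$, such that*
$$B'D_{\mathbf 1+v}-D_{\mathbf 1+u}\bar X=F+D_h,\tag{9}$$
*where $F$ has zero diagonal, zero row sums and zero column sums.*

*Proof* The row and column sums of the off-diagonal part of the left side form an affine function of $(u,v)$. Its values lie in the hyperplane where the two totals agree.

Its main term is $(u,v)\mapsto(-nu,\ nv-\langle\mathbf 1,u\rangle\mathbf 1)$. This maps $\{v\perp\mathbf 1\}$ bijectively onto the hyperplane, and its inverse has norm $O(1/n)$ for both the Euclidean and the maximum norm. The remaining linear term has Euclidean operator norm $\tilde O(\sqrt n)$, and the constant term has entries $\tilde O(\sqrt n)$.

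A Neumann series gives a zero with $|u|+|v|=\tilde O(1)$. At this zero the remaining linear term also has entries $\tilde O(\sqrt n)$, which gives the entrywise bound. □

Put $r=\mathbf 1+v$. Define scalars $a,b$ and vectors $w,z\perp\mathbf 1$ by
$$\mathbf 1+u=ar+w,\qquad h+\tfrac n2w=br+z .$$
Write $F=U+Z$ with $U$ symmetric and $Z$ skew-symmetric. Both have zero row sums. We measure the discrepancy between $X$ and $B$ by
$$\Delta=|z|+\sqrt n\,|w|+|U|+|Z|/\sqrt n .$$
Note that $|F|\le\sqrt n\Delta$ and $\Delta\le n^{O(1)}$. Equation (9) becomes
$$B'D_r-aD_r\bar X-bD_r=F+D_w\bar X+D_{z-nw/2}.$$
Since $a=1+o(1)$, it follows that
$$\operatorname{dist}(X,[B])\le n^{O(1)}\Delta.\tag{10}$$

### 4.2 An expansion of the Perron map

We say that a function of central sets is $O_*(\theta)$ if its square is bounded on these sets by a polynomial $Q$ of absolutely bounded degree with $\|Q\|_2=\tilde O(\theta^2)$. By (1), this notation respects sums and products. Also by (1), a polynomial of bounded degree, or the length of a vector of such polynomials, is $O_*$ of its $L^2$ norm.

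From now on $f(J)=\rho_J(\bar X)$ and $g(J)=\rho_J(B')$. The symbol $\sum^*$ denotes a sum over distinct indices.

**Lemma 6** *There is a polynomial $P_1$ of degree at most 3, with $\|P_1\|_2=\tilde O(|F|/\sqrt n)$ and cubic part*
$$\frac1{4n}{\sum}^*(F_{ij}V_{jl}+F_{ji}V'_{jl})\,\varepsilon_i\varepsilon_j\varepsilon_l,\tag{11}$$
*for which the following holds. Let $P$ be the orthogonal projection of*
$$P_0=\tfrac12\langle z,\varepsilon\rangle+\tfrac14\langle\mathbf 1,\varepsilon\rangle\langle w,\varepsilon\rangle+\tfrac14\varepsilon^TU\varepsilon+P_1\tag{12}$$
*onto the balanced functions. Then, for some function $\psi$ that is $n^{O(1)}$-Lipschitz on $[n/3,n]$,*
$$\tfrac n2\,g=\psi(f)+P+O_*(\Delta/\sqrt n).$$

*Proof* *The Perron vectors.* On central sets $f,g=n/2+\tilde O(\sqrt n)$. Let $\xi$ and $\eta$ be the vectors (2) for $\bar X$ and $B'^T$. Write
$$\xi=x+\xi_1/f+\xi_2/f^2+\xi_3,\qquad\xi_1=D_xVx,\quad\xi_2=D_xV\xi_1,$$
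and similarly for $\eta$, with $V'$ and $g$. Then $|\xi_1|=\tilde O(n)$, $|\xi_2|=\tilde O(n^{3/2})$ and $|\xi_3|=\tilde O(1/n)$.

Since $V\mathbf 1=0$, every fixed vector $\sigma$ satisfies
$$\langle\sigma,\xi_1\rangle=\tfrac14\sum_{i,j}\sigma_iV_{ij}(1+\varepsilon_i)\varepsilon_j,\qquad\|\langle\sigma,\xi_1\rangle\|_2=\tilde O(\sqrt n|\sigma|).\tag{13}$$
Hence $\langle\sigma,\xi-x\rangle=O_*(|\sigma|/\sqrt n)$, and likewise for $\eta$. Applying (13) to coordinate vectors gives $|\xi_1\circ\eta_1|=O_*(n^{3/2})$, and so $|(\xi-x)\circ(\eta-x)|=O_*(n^{-1/2})$. With $y=\xi\circ\eta$ we conclude that
$$\langle\sigma,y\rangle=\langle\sigma,x\rangle+O_*(|\sigma|/\sqrt n).\tag{14}$$

Recall that $f=\langle\mathbf 1,\xi\rangle$, $g=\langle\mathbf 1,\eta\rangle$, $v\perp\mathbf 1$ and $|v|=\tilde O(1)$. Thus each of $f$, $g$ and $\langle r,y\rangle$ equals $k+O_*(1)$. We also have the pointwise bound $\langle r,y\rangle=n/2+\tilde O(\sqrt n)$.

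*An exact identity.* Multiply (9) by $\eta^T$ on the left and by $\xi$ on the right. The two eigenvalue equations give
$$(g-af-b)\langle r,y\rangle=\langle z,y\rangle+(f-\tfrac n2)\langle w,y\rangle+\eta^TF\xi.\tag{15}$$
By (14), the first two terms on the right equal the first two terms of (12) up to $O_*(\Delta/\sqrt n)$.

*The bilinear term.* Since $Fx=F\varepsilon/2$, we have $|Fx|=O_*(|F|)$. By (13), $|F\xi_1|=O_*(\sqrt n|F|)$. The same bounds hold for $F^Tx$ and $F^T\eta_1$. Therefore
$$\eta^TF\xi=\tfrac14\varepsilon^TU\varepsilon+\frac{x^TF\xi_1}f+\frac{\eta_1^TFx}g+\frac4{n^2}Q_2+O_*(|F|/n),$$
where $Q_2=x^TF\xi_2+\eta_1^TF\xi_1+\eta_2^TFx$ satisfies $\|Q_2\|_2=\tilde O(n^{3/2}|F|)$.

Each term of $Q_2$ has the form $\frac14\varepsilon^TM_1D_xM_2D_xM_3\varepsilon$, where one factor $M_j$ is $F$ and the other two have norm $\tilde O(\sqrt n)$. Its parts of degrees 4 and 3 come from the arrays
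$$(M_1)_{ij}(M_2)_{jl}(M_3)_{lm},\qquad(M_1)_{ij}(M_2M_3)_{jm},\qquad(M_1M_2)_{il}(M_3)_{lm}.$$
Rows and columns are no longer than the operator norm, so these arrays have Euclidean norm $\tilde O(n|F|)$. We may therefore replace $Q_2$ by its part $Q_2^{\le2}$ of degree at most 2.

Next,
$$8x^TF\xi_1=\varepsilon^TFV\varepsilon+\sum_{i,j,l}F_{ij}V_{jl}\varepsilon_i\varepsilon_j\varepsilon_l .$$
The constant term is $\operatorname{tr}(FV)=O(n|F|)$. The linear coefficients are $(VF)_{ii}+\sum_jF_{ij}V_{jj}$. The parts of degrees 1, 2 and 3 all have norm $\tilde O(\sqrt n|F|)$. The same applies to $\eta_1^TFx$.

Let $m$ be the mean of $Q_1=x^TF\xi_1+\eta_1^TFx$, and put
$$P_1=\tfrac2n(Q_1-m)+\tfrac4{n^2}Q_2^{\le2}.$$
This polynomial has the stated norm and cubic part. Since $1/f-1/g=O_*(n^{-2})$ and $1/f=2/n+\tilde O(n^{-3/2})$, the right side of (15) equals $m/f+P_0+O_*(\Delta/\sqrt n)$.

*Conclusion.* Divide (15) by $\langle r,y\rangle=f+O_*(1)$. Since $m=O(n|F|)$ and $\|P_0\|_2=\tilde O(\Delta)$, we get
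$$\tfrac n2\,(g-af-b-m/f^2)=P_0+O_*(\Delta/\sqrt n).$$
Finally, $P_0-P$ is a symmetric polynomial of degree at most 3. It equals $q((2k-n)/\sqrt n)$ for a univariate cubic $q$ with coefficients $\tilde O(\Delta)$. Replacing $k$ by $f$ in this expression costs $O_*(\Delta/\sqrt n)$. Collecting the functions of $f$ gives $\psi$. □

### 4.3 Detecting the skew-symmetric part

The matrix $Z$ is absent from the first three terms of (12), so it has to be read from the cubic part. This is where the choice between $B$ and $B^T$ is used.

**Lemma 7** *One has $\Delta=\tilde O(\|P\|_2)$.*

*Proof* Put $L=2K+Z$. Off the diagonal, and up to $\tilde O(n^{-1/2})$ in each entry, (9) gives
$$F=B-X,\qquad V-V'=L-U,\qquad L=K+K_B .$$
Thus $Z$ and $L$ have bounded entries and operator norms $\tilde O(\sqrt n)$. Since $\langle K,K_B\rangle\ge0$, we also have $|L|\ge cn$. Moreover, (11) differs by $\tilde O(\Delta/\sqrt n)$ in $L^2$ from $H/(4n)$, where
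$$H={\sum}^*Z_{ij}L_{jl}\,\varepsilon_i\varepsilon_j\varepsilon_l .$$

Denote the rows of $Z,L,K$ by $Z_j,L_j,K_j$. Summing over the six permutations of $(i,j,l)$ gives
$$\begin{aligned}\|H\|_2^2={}&\sum_j\big(|Z_j|^2|L_j|^2+\langle Z_j,L_j\rangle^2\big)-\langle Z\circ Z,LL^T\rangle\\&-\langle L\circ L,Z^TZ\rangle+2\langle Z\circ L,LZ\rangle+O(|Z|^2),\end{aligned}$$
where the last term accounts for repeated indices. Each of the three matrix inner products is $\tilde O(\sqrt n|Z|^2)$:

- For the first, write $LL^T=4KK^T+(2KZ^T+ZL^T)$. The off-diagonal entries of $KK^T$ are controlled by (8), and the bracket has Frobenius norm $\tilde O(\sqrt n|Z|)$.
- For the second, write $L\circ L=4K\circ K+Z\circ(4K+Z)$. Use (8), $Z\mathbf 1=0$ and $|Z^TZ|\le\|Z\|\,|Z|$.
- For the third, use $|LZ|\le\|L\|\,|Z|$.

Let $s=\sum_j\min\{|Z_j|,|L_j|\}^2$. Since $\max\{|Z_j|,|L_j|\}\ge|K_j|\ge c\sqrt n$, we have
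$$\|H\|_2^2\ge cns-\tilde O(\sqrt n|Z|^2).$$

We claim that $|Z|^2=O(s)$. Let $I=\{j:|Z_j|\le|L_j|\}$, and let $I_0$ be the smaller of $I$ and its complement. Using $2K=L-Z$ and then (8),
$$\frac s2\ge\sum_{i\in I,\,j\notin I}K_{ij}^2=\sum_{i\in I_0}|K_i|^2-\sum_{i,j\in I_0}K_{ij}^2\ge|I_0|\Big(\frac{n-|I_0|}6-\tilde O(\sqrt n)\Big).$$
Hence $n|I_0|=O(s)$. If $I_0$ is the complement of $I$, then $|Z|^2\le s+O(n|I_0|)=O(s)$. Otherwise $|L|^2=O(s)$ in the same way, and $|Z|^2=O(n^2)=O(|L|^2)$. This proves the claim, so $\|H\|_2\ge c\sqrt n|Z|$.

The coefficients of $H$ add up to $-\sum Z_{ij}L_{ji}=O(n|Z|)$. Its projection onto the symmetric functions therefore has norm $O(|Z|/\sqrt n)$. This projection preserves degrees, so the cubic part of $P$ gives
$$\|P\|_2\ge c|Z|/\sqrt n-\tilde O(\Delta/\sqrt n).$$

Since $z,w\perp\mathbf 1$ and $U\mathbf 1=0$, the first three terms of (12) are balanced and mutually orthogonal. Hence also
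$$\|P\|_2\ge c\big(|z|+\sqrt n|w|+|U|\big)-\tilde O(|F|/\sqrt n).$$
The two inequalities give $\Delta\le\tilde O(\|P\|_2)+\tilde O(\Delta/\sqrt n)$, and the last term can be absorbed. □

### 4.4 Proof of Theorem 1(a)

Fix an absolute $d\ge12$ that bounds the degree implicit in the error term of Lemma 6. W.h.p. $X$ is flat, belongs to $\Omega_n$, satisfies (8), and admits the measure $\mu$ of Proposition 3. None of these conditions involves $B$.

Let $B\in\Omega_n$ be flat, with the same Perron order as $X$. On the support of $\mu$ we have $0<f(I)-f(J)\le n^C4^{-n}$, and therefore $g(I)>g(J)$. If $e$ denotes the error term in Lemma 6, then on this support
$$P(J)-P(I)\le n^{C}4^{-n}+|e(I)|+|e(J)|.$$

Integrate the positive part against $\mu$. Proposition 3(b) bounds the left side from below. Proposition 3(a) and the Cauchy–Schwarz inequality bound the right side from above. We obtain
$$c\|P\|_2\le n^C4^{-n}+\tilde O(\Delta/\sqrt n).$$
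By Lemma 7, $\Delta\le n^C4^{-n}$, and (10) completes the proof. □

## 5 By way of conclusion

For a uniformly random positive matrix, the permutation that sorts the Pareto spectrum determines the matrix, modulo its symmetries, to precision $4^{-n}$ up to polynomial factors. Several questions remain open.

Theorem 1(a) compares $X$ with flat matrices only. This suffices for reconstruction, since $X$ is itself flat w.h.p., but we have not shown that the bound holds for every positive $B$ with the same order. The theorem also says nothing about the cost of finding a flat matrix with a given order.

The numerical inequality in Lemma 4 uses the ratio between the mean and the standard deviation of the uniform law. Entries that are much more concentrated would need a different argument at that point.

Finally, Proposition 2 does not decide whether every monotone order is a Perron order for $5\le n\le8$.
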